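# Aggregative Efficiency of Bayesian Learning with General Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who observe the previous generation, but not what that generation observed, must separate new information from old. Dasaratha and He show that with Gaussian signals, rational agents gain fewer than two signals per generation, however large the generations are. We solve the large-generation limit of this problem for a general class of signals. Aggregative efficiency converges to $S/I$, where $I$ is the Chernoff information of a private signal and $S$ is the part that survives an unknown shift of log-beliefs. The limit is zero exactly when log-signals are Gaussian up to a periodic factor. With every other signal distribution, society keeps a positive fraction of all its signals. With sufficiently noisy logistic signals, the fraction tends to one.

*Keywords:* sequential social learning, networks, confounding, speed of learning

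## 1 Introduction

People often learn from predecessors who were themselves influenced by a common source. If that source is unobserved, it is hard to tell how much of the predecessors' behavior reflects new information. How much of society's information is lost in this way?

Dasaratha and He (2022, 2026) give a stark answer. Suppose agents move in generations of size $K$, and each sees the beliefs of the whole previous generation. With Gaussian signals, a generation eventually adds only $(2K-1)/K$ signals' worth of information. The fraction of signals that society uses, its *aggregative efficiency*, therefore vanishes as generations grow. The Gaussian assumption is made for tractability, since it makes rational updating linear. Without it, each generation applies a different nonlinear rule, which depends on the entire distribution of earlier beliefs.

This paper finds the limiting aggregative efficiency without that assumption. A common source adds the same unknown number to everyone's log-belief. It hides the location of a generation's log-signals but leaves the shape of their distribution visible. Theorem 1 shows that large generations pass on the information in this shape and, to first order, nothing more. The lower bound holds for all signal distributions. The matching upper bound holds for a class that includes all log-concave log-signal densities.

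Almost total information loss turns out to be exceptional. It requires log-signals to have the same shape in both states, which forces them to be Gaussian up to a periodic factor. It never occurs with bounded private beliefs.

The difference can be as large as possible. Let signals equal $\pm1+2\varepsilon$. If $\varepsilon$ is standard normal, fewer than two signals per generation are *kept*. If $\varepsilon$ is standard logistic, fewer than seven are *lost*, for any generation size. Among weak signals, the Gaussian shape is the unique worst one for every $K\ge3$.

### 1.1 Related Literature

We work in the sequential framework of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992). Acemoglu, Dahleh, Lobel, and Ozdaglar (2011) study when learning on a network eventually succeeds. Golub and Sadler (2016) identify its rate as a major gap in the literature.

The closest work is Dasaratha and He (2022, 2026), from which we take the networks and the notion of aggregative efficiency. They also prove the two-signal bound for symmetric partial observations, and a four-signal bound when agents observe several past generations. These theorems assume Gaussian signals. Their slides explore other signals by simulation.

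Dasaratha, Golub, and Hak (2023) show that an observer can filter out a common source when her neighbors have Gaussian signals of different precisions. Our lower bound rests on a related identification idea, but our agents are identical, and we determine exactly how much can be filtered. Noguchi, Sato, Shimizu, and Sugano (2026) show that network rankings depend on the information structure in a finite model with binary actions.

Coarse actions are a different obstacle to learning. They can bound learning rates independently of group size for broad classes of signals (Harel, Mossel, Strack, and Tamuz, 2021; Huang, Strack, and Tamuz, 2024). Our results show that confounding alone imposes no such bound.

## 2 Model

The state $\omega\in\{0,1\}$ has a uniform prior. Agents $i=1,2,\dots$ act in turn. Agent $i$ sees a private signal $s_i$ and the actions of a commonly known set $N(i)\subseteq\{1,\dots,i-1\}$. She minimizes $\mathrm{Loss}_i:=\mathbb E[(a_i-\omega)^2]$, so her action $a_i$ is her posterior probability that $\omega=1$.

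Signals are conditionally i.i.d., and their two conditional laws are distinct and mutually absolutely continuous. The *log-signal* $\lambda_i$ is the log-likelihood ratio of $s_i$. Its law in state $\omega$ is $\mu_\omega$, so $\mu_1(dx)=e^x\mu_0(dx)$. The *log-action* is
$$\ell_i:=\ln\frac{a_i}{1-a_i}=L_i+\lambda_i,$$
where the *social log-belief* $L_i$ is the log-likelihood ratio of the actions that $i$ observes. We write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation given $\omega$.

## 3 Accuracy and Confounding with General Signals

### 3.1 Counting Signals

For finite measures $P,Q$ with densities $p,q$ relative to a common measure, and $\alpha\in(0,1)$, let $A_\alpha(P,Q):=\int p^{1-\alpha}q^\alpha$. The *Chernoff information* of a signal is
$$I:=\sup_{\alpha\in(0,1)}-\ln A_\alpha(\mu_0,\mu_1)\in(0,\infty).$$
Since $\mathrm{Loss}_i=\frac12\mathbb E_0[e^{\ell_i}/(1+e^{\ell_i})]$, we have
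$$\tfrac14\mathbb E_0\min\{1,e^{\ell_i}\}\le \mathrm{Loss}_i\le\tfrac12\mathbb E_0e^{\alpha\ell_i}\le\tfrac12\mathbb E_0e^{\alpha L_i}.\tag{1}$$
An agent who sees $n$ independent signals has loss $e^{-nI+o(n)}$ (Chernoff, 1952; see also Moscarini and Smith, 2002). This motivates the following unit of accuracy.

**Definition 1.** Agent $i$ *aggregates* $r_i:=-\ln(4\,\mathrm{Loss}_i)/I$ signals. The *lower* and *upper aggregative efficiencies* of a network are $\liminf_i r_i/i$ and $\limsup_i r_i/i$.

With Gaussian signals, $r_i$ differs from Dasaratha and He's count by $O(\ln i)$, so the two notions of efficiency agree.

### 3.2 What a Confound Can Hide

**Example 1.** An observer sees $L+\lambda_1,\dots,L+\lambda_K$ but not $L$. Whatever $L$ is, she learns the differences $\lambda_j-\lambda_k$. With Gaussian signals, these differences are independent of the state. With binary signals, the actions take two values, and the share taking the higher value identifies the state when $K$ is large.

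Let $\mu_1^c$ be the law of $\lambda_i-c$ in state 1, and put
$$h(\alpha,c):=-\ln A_\alpha(\mu_0,\mu_1^c),\qquad h(\alpha):=\inf_{c\in\mathbb R}h(\alpha,c).$$
By Hölder's inequality these functions are concave in $\alpha$.

**Definition 2.** The *shape information* of a signal is $S:=\sup_{\alpha\in(0,1)}h(\alpha)\in[0,I]$. Signals are *quasi-Gaussian* if, for some $v>0$ and some $v$-periodic measure $q$,
$$\mu_0(dx)=e^{-(x+v/2)^2/(2v)}\,q(dx).$$

Gaussian signals are the case where $q$ is a multiple of Lebesgue measure.

**Proposition 1.** *The following are equivalent: (i) $S=0$; (ii) $\mu_1$ is a translate of $\mu_0$; (iii) signals are quasi-Gaussian.*

In particular, $S>0$ whenever log-signals are bounded on either side. All proofs are in the Appendix.

### 3.3 A Lower Bound for All Signals

A *cohort* is a set of agents who have the same neighborhood. The shape information in a cohort's signals adds to whatever the cohort inherited.

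**Proposition 2.** *Fix any signal distribution and $\epsilon>0$. There is $K_0$ such that the following holds in every network, for all $K\ge K_0$ and $t\ge1$. Suppose $B_1,\dots,B_t$ are cohorts of size $K$, each cohort after the first observes all of the preceding one, and agent $i$ observes all of $B_t$. Then*
$$r_i\ge(S/I-\epsilon)\,tK.$$

This covers networks where agents observe any fixed number of complete past generations, and it applies from the first generation on. So in those networks, a bound on signals per generation that is independent of $K$ is possible only for quasi-Gaussian signals.

## 4 Maximal Generations Networks

In the *maximal generations network*, agents move in generations of size $K$, and each observes exactly the previous generation. Write $\underline{\mathrm{AE}}(K)$ and $\overline{\mathrm{AE}}(K)$ for its lower and upper aggregative efficiencies.

### 4.1 Efficiency with Large Generations

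**Definition 3.** Signals are *regular* if $\mu_0,\mu_1$ have bounded densities $f_0$ and $f_1(x)=e^xf_0(x)$, and $\ln f_0=\psi+\chi$ with $\psi:\mathbb R\to[-\infty,\infty)$ concave and $\chi:\mathbb R\to\mathbb R$ Lipschitz.

This class contains all log-concave densities, including those from Gaussian noise, logistic noise, and Beta-distributed private beliefs. It contains all densities that are positive and Lipschitz on a compact interval and zero elsewhere. It also contains every signal with bounded beliefs, once it is bundled with an arbitrarily weak independent Gaussian signal.

**Theorem 1.** *For every signal distribution, $\liminf_{K\to\infty}\underline{\mathrm{AE}}(K)\ge S/I$. For regular signals,*
$$\lim_{K\to\infty}\underline{\mathrm{AE}}(K)=\lim_{K\to\infty}\overline{\mathrm{AE}}(K)=\frac SI=\frac{\sup_\alpha\inf_c\,-\ln\int f_0(x)^{1-\alpha}f_1(x+c)^\alpha\,dx}{\sup_\alpha\,-\ln\int f_0(x)^{1-\alpha}f_1(x)^\alpha\,dx}.$$
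*This limit is zero if and only if the signals are quasi-Gaussian, and then $\overline{\mathrm{AE}}(K)=O(\ln K/K)$.*

The theorem shows how far the Gaussian conclusion extends. Regular log-signals that are close to Gaussian in total variation have small $S/I$, because $S\le2h(1/2)$. But unless they are quasi-Gaussian, the number of signals gained per generation grows linearly in $K$. One consequence is that, with large generations, society eventually learns far faster if agents see only the *signs* of their Gaussian signals.

The upper bound is the hard part, because the distribution of the confound is endogenous and known to the agents. If social log-beliefs lay on a coarse grid, for instance, observers could read off the confound and subtract it. We must rule out such structure in arbitrarily late generations, and on the exponentially rare histories that determine losses.

The proof does this without solving for beliefs. It shows that the rational updating rule cannot jump upward when observed actions rise. So if social beliefs fill an interval in one generation, they also fill an interval in the next, and the least detectable shift $c$ remains plausible.

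### 4.2 Logistic Noise

**Proposition 3.** *Let $s_i=(2\omega-1)+\sigma\varepsilon_i$ with $\varepsilon_i$ standard logistic, and let $\gamma=1/\sigma$. Then signals are regular, $I=\ln(\sinh\gamma/\gamma)$, and*
$$\frac SI=\begin{cases}1&\text{if }\sigma\ge1,\\[2pt] 1-(\gamma-1-\ln\gamma)/I&\text{if }\sigma<1.\end{cases}$$
*If $\sigma>1$, then $K\cdot\underline{\mathrm{AE}}(K)\ge K+\ln(1-\gamma^2)/I$ for every $K$.*

For $\sigma=2$ the last bound exceeds $K-7$. Logistic log-signals have sharp edges, so the highest and lowest actions in a generation nearly reveal the confound.

### 4.3 Weak Signals

Let $\varphi$ be a density with mean 0, variance 1, and a moment generating function that is finite near 0. A signal has *shape $\varphi$ and strength $\epsilon$* if its density is proportional to $\varphi(x)e^{\epsilon x/2}$ in state 1 and to $\varphi(x)e^{-\epsilon x/2}$ in state 0. A Gaussian shape gives Gaussian signals.

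**Proposition 4.** *Fix a shape $\varphi$.*

*(a) If $\varphi$ is not Gaussian and $K\ge3$, then $\liminf_{\epsilon\to0}\underline{\mathrm{AE}}(K)>(2K-1)/K^2$.*

*(b) If $\varphi$ is absolutely continuous with Fisher information $\mathcal J=\int\varphi'^2/\varphi<\infty$, then $S/I\to1-1/\mathcal J$ as $\epsilon\to0$.*

Since $(2K-1)/K^2$ is the Gaussian efficiency, part (a) identifies the Gaussian as the unique worst shape. Part (b) says that limiting efficiency equals the slack in the Cramér–Rao bound. It is $1/2$ for a Laplace shape and $2/n$ for a Gamma shape with parameter $n>2$.

## 5 Partial Observations

When agents in a generation have different neighborhoods, their social beliefs differ, and this can blur the shape of their signals. If strong private beliefs are common enough, the two-signal bound still fails whenever agents have enough neighbors.

**Proposition 5.** *Suppose $\mathbb P_0[\lambda_i\le-x]\ge b_0e^{-\beta x}$ for all $x\ge0$, where $b_0>0$ and $\beta\in(0,1)$. Consider any network with generations of size $K$ in which agents observe only earlier generations, and each agent after the first generation observes at least $d$ members of the previous one. Then*
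$$\liminf_{i\to\infty}\frac{r_i}{\lceil i/K\rceil}\ge\frac{(1-\beta)^2}{4\beta I}\ln d-C,$$
*where $C$ depends only on the signal distribution.*

## 6 Conclusion

In large maximal generations networks with regular signals, confounding removes the information in the location of log-signals and preserves the information in their shape. Gaussian signals carry all of their information in location, which explains why they are aggregated so poorly.

We have not determined exact efficiency at fixed $K$, or in general for irregular signals and longer memories. In these cases we give lower bounds. It is also open whether light-tailed, non-Gaussian signals escape the two-signal bound under partial observations.

## Appendix: Proofs

### A.1 Preliminaries

For any statistic $T$, Hölder's inequality gives
$$A_\alpha(P,Q)\le\Big(\int e^{\alpha T}dP\Big)^{1-\alpha}\Big(\int e^{-(1-\alpha)T}dQ\Big)^{\alpha}.\tag{A.1}$$
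On $\mathbb R$, the infimum of the right side over bounded uniformly continuous $T$ equals $A_\alpha(P,Q)$. To see this, truncate $\ln(q/p)$ at $\pm n$, approximate it boundedly in $L^1(P+Q)$ by compactly supported continuous functions, and let $n\to\infty$.

We use two more standard facts. First, $A_\alpha$ is countably subadditive in each argument. Second, if $P,Q$ are the conditional laws of an observation with log-likelihood ratio $L$, then $A_\alpha(P,Q)=\mathbb E_0e^{\alpha L}=\mathbb E_1e^{-(1-\alpha)L}$, and this number weakly falls when more is observed.

Define
$$B(T,c):=\big(\mathbb E_0e^{\alpha T(\lambda)}\big)^{1-\alpha}\big(\mathbb E_1e^{-(1-\alpha)T(\lambda-c)}\big)^\alpha .$$
For bounded uniformly continuous $T$, this is continuous in $c$, and its infimum over such $T$ is $e^{-h(\alpha,c)}$. Moreover, a single such $T$ can make $B(T,c)$ as small as we like for all large $|c|$. Indeed, take $|T|\le n$, with $T=-n$ on a sufficiently long interval and $T=n$ outside a longer one. Then $B(T,c)\le2e^{-2\alpha(1-\alpha)n}$ for large $|c|$.

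For a finite measure $\xi$ on $\mathbb R$, let $P_\omega^\xi$ be the image of $\xi\otimes\mu_\omega^{\otimes K}$ under $(L,\lambda)\mapsto(L+\lambda_k)_{k\le K}$. The next lemma adapts the covering method for composite tests (Le Cam, 1973).

**Lemma A.1.** *Fix $\alpha$. There are numbers $\rho_K\le e^{-Kh(\alpha)+o(K)}$ such that, for all finite measures $\xi_0,\xi_1$,*
$$A_\alpha(P_0^{\xi_0},P_1^{\xi_1})\le\rho_K\Big(\int e^{\alpha L}d\xi_0\Big)^{1-\alpha}\Big(\int e^{-(1-\alpha)L}d\xi_1\Big)^\alpha.$$

*Proof.* Fix $\epsilon>0$. By the preceding remarks and compactness, some finite family of bounded uniformly continuous functions satisfies $\min_TB(T,c)\le e^{-h(\alpha)+\epsilon}$ for all $c$. Adding $T(x)=x$ to the family gives
$$\min_TB(T,c)\le\bar B(c):=\min\{e^{-h(\alpha)+\epsilon},\,e^{\alpha(1-\alpha)c}\}.$$
Choose $\delta>0$ so that each $T$ in the family varies by at most $\epsilon$ over distance $\delta$.

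Let $\xi_{\omega,j}$ be the restriction of $\xi_\omega$ to $[j\delta,(j+1)\delta)$. Put $U_j=\int e^{\alpha L}d\xi_{0,j}$ and $V_j=\int e^{-(1-\alpha)L}d\xi_{1,j}$. Given $j,j'$, let $c=(j-j')\delta$, take the best $T$ for $c$, and apply (A.1) to the statistic $\sum_kT(y_k-j\delta)$. This yields
$$A_\alpha(P_0^{\xi_{0,j}},P_1^{\xi_{1,j'}})\le e^{\delta-\alpha(1-\alpha)c}\,U_j^{1-\alpha}V_{j'}^\alpha\,\big(e^\epsilon\bar B(c)\big)^K.$$
Sum over $j,j'$, using Hölder's inequality for each fixed $j-j'$. The stated inequality follows with constant
$$e^{\delta+K\epsilon}\,e^{(K-2)(-h(\alpha)+\epsilon)}\sum_{c\in\delta\mathbb Z}e^{-\alpha(1-\alpha)c}\bar B(c)^2$$
for $K\ge2$. The sum is finite and independent of $K$, and $\epsilon$ was arbitrary. For $K=1$, (A.1) with $T(y)=y$ allows $\rho_1=1$. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Section A.1, $c\mapsto A_{1/2}(\mu_0,\mu_1^c)$ is upper semicontinuous and vanishes at infinity, so it attains its supremum. If $S=0$, that supremum is 1, so $\mu_0=\mu_1^v$ for some $v$. The converse is immediate. Any such $v$ is positive, since $\mu_1$ strictly stochastically dominates $\mu_0$.

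For $v>0$, put $q:=e^{(x+v/2)^2/(2v)}\mu_0=e^{(x-v/2)^2/(2v)}\mu_1$. Translating the first expression by $v$ and comparing with the second shows that $q$ is $v$-periodic exactly when $\mu_0=\mu_1^v$. ∎

*Proof of Proposition 2.* Choose $\alpha$ with $h(\alpha)>S-\epsilon I/2$. The members of a cohort share a social log-belief $L$, which is conditionally independent of their signals. Apply Lemma A.1 to the conditional laws of $L$. Anyone who observes the cohort has a social log-belief $L'$ with
$$\mathbb E_0e^{\alpha L'}\le\rho_K\,\mathbb E_0e^{\alpha L}.\tag{A.2}$$
Since $\mathbb E_0e^{\alpha L}\le1$ for the first cohort, (1) gives $4\,\mathrm{Loss}_i\le2\rho_K^t\le(2\rho_K)^t$. The claim follows for large $K$. ∎

### A.3 Proof of Theorem 1

Proposition 2 gives the lower bound, and Proposition 1 characterizes $S=0$. It remains to bound $\overline{\mathrm{AE}}(K)$ for regular signals. Throughout, constants and thresholds for "large $K$" never depend on the generation $t$.

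#### A.3.1 The updating rule

Index social log-beliefs by generation, so that $L_1=0$. Let $\nu_0,\nu_1$ be the conditional laws of $L_t$. The log-actions of generation $t$ have conditional densities
$$p_\omega(y)=\int\prod_{k=1}^Kf_\omega(y_k-L)\,\nu_\omega(dL),\qquad y\in\mathbb R^K.$$
These are finite and have the same zeros. The next social log-belief is $L_{t+1}=\Phi(y)$, where $\Phi:=\ln(p_1/p_0)$. For $u\in\mathbb R$ and $x\in\mathbb R^K$, write $u+x$ for $(u+x_k)_k$.

For an exponent $\alpha$ to be chosen, define
$$m_t(dL):=e^{\alpha L}\nu_0(dL)=e^{-(1-\alpha)L}\nu_1(dL),\qquad m_t[u]:=m_t\big([u-\tfrac1K,u+\tfrac1K]\big).$$
Let $\pi:=p_0^{1-\alpha}p_1^\alpha=e^{\alpha\Phi}p_0=e^{-(1-\alpha)\Phi}p_1$. Then
$$m_{t+1}[z]=\int_{\{|\Phi-z|\le1/K\}}\pi(y)\,dy.\tag{A.3}$$
The belief $L_{t+1}$ is at least as informative as the action of any agent $i$ in generations $1,\dots,t$. Applying the first inequality in (1) to $L_{t+1}$, we get, for every such $i$ and every $u$,
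$$\mathrm{Loss}_i\ge\tfrac14\int e^{-|L|}\,m_{t+1}(dL)\ge\tfrac14e^{-|u|-1}\,m_{t+1}[u].\tag{A.4}$$
So we need lower bounds on $m_t$.

**Lemma A.2.** *Let $b=1+2\,\mathrm{Lip}(\chi)$. If $y\le y'$ coordinatewise and $p_0(y),p_0(y')>0$, then $\Phi(y')-\Phi(y)\le b\sum_k(y_k'-y_k)$.*

*Proof.* Since $\nu_1(dL)=e^L\nu_0(dL)$,
$$\Phi(y)=\sum_ky_k+\ln\frac{\int e^{-(K-1)L}\prod_kf_0(y_k-L)\,\nu_0(dL)}{\int\prod_kf_0(y_k-L)\,\nu_0(dL)}.$$
In the corresponding ratio at $y'$, replace each $\chi(y_k'-L)$ by $\chi(y_k-L)$. This changes its logarithm by at most $2\,\mathrm{Lip}(\chi)\sum_k(y_k'-y_k)$.

The two ratios are now averages of the nonincreasing function $e^{-(K-1)L}$. Their weights relative to a common measure are $W(L)=e^{\sum_k\psi(y_k-L)}$ and $W'(L)=e^{\sum_k\psi(y_k'-L)}$. Concavity of $\psi$ gives $W'(\tilde L)W(L)\ge W'(L)W(\tilde L)$ for $L<\tilde L$. Thus $W'$ dominates $W$ in the likelihood-ratio order, and its average is weakly lower. ∎

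**Lemma A.3.**

*(a) Let $\phi:[u_1,u_2]\to\mathbb R$ satisfy $\phi(u')-\phi(u)\le b'(u'-u)$ for $u<u'$. If $\phi(u_1)\le z-1/K$ and $\phi(u_2)\ge z+1/K$, then $\{|\phi-z|\le1/K\}$ has Lebesgue measure at least $2/(b'K)$.*

*(b) Let $G$ be a compact interval, $\mathcal X\subseteq G\times\mathbb R^{K-1}$ a measurable set, and $H\ge0$ a measurable function on $\mathcal X$. Suppose each $x\in\mathcal X$ has an interval $[u_1,u_2]$ such that:*

- *$p_0(u+x)>0$ on $[u_1,u_2]$;*
- *$\Phi(u_1+x)\le z-1/K$ and $\Phi(u_2+x)\ge z+1/K$;*
- *$\pi(u+x)\ge H(x)$ for all $u\in[u_1,u_2]$ with $|\Phi(u+x)-z|\le1/K$.*

*Then $m_{t+1}[z]\ge\dfrac{2}{bK^2|G|}\displaystyle\int_{\mathcal X}H$.*

*Proof.* (a) Clip $\phi$ to $[z-1/K,z+1/K]$, obtaining $\tilde\phi$. The function $b'u-\tilde\phi(u)$ is nondecreasing. Hence $\tilde\phi$ is differentiable almost everywhere, with $\tilde\phi'\le b'$ and $\int\tilde\phi'\ge2/K$. The derivative is zero at almost every point where $\tilde\phi$ takes an extreme value, and the claim follows.

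(b) Let $\pi_z=\pi\cdot\mathbf 1\{|\Phi-z|\le1/K\}$. Lemma A.2 and part (a), with $b'=bK$, give $\int_{\mathbb R}\pi_z(u+x)\,du\ge2H(x)/(bK^2)$. Integrate over $x\in\mathcal X$ and substitute $y=u+x$. For each $y$, the set of $u$ with $y-u\in\mathcal X$ has measure at most $|G|$. So the left side is at most $|G|\,m_{t+1}[z]$ by (A.3). ∎

#### A.3.2 The case $S=0$

Take $\alpha=1/2$ and $K\ge2$. By Proposition 1 and regularity, $f_0$ is positive on $\mathbb R$ and $f_1(x)=f_0(x-v)$. Also, $\ln f_0$ is a quadratic plus a periodic Lipschitz function. Let $F(x)=\prod_kf_0(x_k)$, and let $\bar y$ be the average coordinate of $y$.

Put $Z(n)=\int e^{nL}F(y-L)\,\nu_0(dL)$. Using $f_0(x-v)=e^xf_0(x)$,
$$p_0(y)=Z(0),\quad p_1(y)=e^{K\bar y}Z(1-K),\quad p_0(y-v)=e^{K\bar y}Z(-K),\quad p_1(y+v)=Z(1).$$
Hölder's inequality gives $Z(0)\le Z(1)^{1-1/K}Z(1-K)^{1/K}$ and $Z(1-K)\le Z(-K)^{1-1/K}Z(0)^{1/K}$. Therefore
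$$\bar y+\Big(1-\frac1K\Big)\ln\frac{p_1(y)}{p_1(y+v)}\ \le\ \Phi(y)\ \le\ \bar y-\Big(1-\frac1K\Big)\ln\frac{p_0(y)}{p_0(y-v)}.\tag{A.5}$$

Let $\eta_t=\inf_{|u|\le v}m_t[u]$. We claim that $\eta_{t+1}\ge\eta_t/(CK^2)$ for a constant $C$ independent of $K$. Assume $\eta_t>0$.

By Markov's inequality, there is $R$ such that
$$\mathcal X=\Big\{x:|x_1|\le R,\ \tfrac1K\textstyle\sum_k|x_k|\le R\Big\}$$
satisfies $\int_{\mathcal X}F\ge1/2$ for all $K$. Fix $x\in\mathcal X$, and abbreviate $p_\omega(u+x)$ and $\Phi(u+x)$ by $p_\omega(u)$ and $\Phi(u)$. Shifting all coordinates of $x$ by at most $1/K$ changes $F(x)$ by a bounded factor. Hence, with $\zeta=\eta_tF(x)/C'$ for a constant $C'$,
$$p_0\ge\zeta\text{ on }[-v,0],\qquad p_1\ge\zeta\text{ on }[0,v].$$

Put $\Lambda=R+v+1$ and $D=2\Lambda(\Lambda/v+1)$. The function $p_1$ is continuous and vanishes at infinity. Let $u^+>v$ be the first positive point where it equals $\zeta e^{-D}$. We find $u_2\in[0,u^+]$ with $\Phi(u_2)\ge v+1$.

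- If $u^+-v\ge\Lambda$, take $u_2=u^+-v$. Since $p_1(u_2)\ge p_1(u^+)$, (A.5) gives $\Phi(u_2)\ge\Lambda-R=v+1$.
- Otherwise, the points $u^+-v,u^+-2v,\dots$ reach $[0,v)$ within $\Lambda/v+1$ steps. Over these steps $\ln p_1$ rises by at least $D$. So one of the points, $u_2$, has $\ln\big(p_1(u_2)/p_1(u_2+v)\big)\ge2\Lambda$. Again (A.5) gives $\Phi(u_2)\ge\Lambda-R$.

The mirror argument, using $p_0$ and the upper bound in (A.5), gives $u_1\le0$ with $\Phi(u_1)\le-v-1$ and $p_0\ge\zeta e^{-D}$ on $[u_1,0]$.

Thus $\max\{p_0,p_1\}\ge\zeta e^{-D}$ on $[u_1,u_2]$. At points of this interval with $|\Phi|\le v+1$, we have $\pi\ge\zeta e^{-D-(v+1)/2}$. Lemma A.3(b), applied to each $|z|\le v$, proves the claim.

The belief $L_2$ is a sum of $K$ log-signals, so it has a positive continuous density and $\eta_2>0$. The claim and (A.4) now give $\overline{\mathrm{AE}}(K)\le\ln(CK^2)/(KI)$.

#### A.3.3 The case $S>0$

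The function $h$ is concave, and $0\le h(\alpha)\le h(\alpha,0)\to0$ at both ends of $(0,1)$. So we can fix $\alpha$ with $h(\alpha)=S$. Put $\theta=\frac12\min\{\alpha,1-\alpha\}\le\frac14$. Let $\mathcal O$ be the interior of the interval $\{f_0>0\}$. Both $\ln f_0$ and $\ln f_1$ are locally Lipschitz on $\mathcal O$.

A *profile* is a pair $(g,c)$, where $g$ is a positive continuous probability density on a compact interval $G$, and both $G$ and $G+c$ lie in $\mathcal O$. Write $g^K(x)=\prod_kg(x_k)$ and
$$D_0=\int g\ln\frac g{f_0},\qquad D_1=\int g\ln\frac{g}{f_1(\cdot+c)},\qquad\Delta=D_0-D_1.$$
Call $u$ a *$C$-peak* of $m_t$ if $m_t[u]>0$ and
$$m_t[u']\le m_t[u]\exp\min\big\{\sqrt K\,|u'-u|,\ CK+\theta|u'-u|\big\}\quad\text{for all }u'.$$

We first locate $\Phi$ near a peak. We then use this to spread $m_t$ over a long interval, and to carry that interval forward.

**Lemma A.4.** *Fix a profile, $\kappa>0$, and $C\ge0$. Draw $x$ from $g^K$.*

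*(a) With probability tending to 1 as $K\to\infty$, for all $t$ and $u$,*
$$p_0(u+x)\ge g^K(x)\,e^{-\alpha u}\,m_t[u]\,e^{-K(D_0+\kappa)},$$
$$p_1(u+x)\ge g^K(x)\,e^{(1-\alpha)u}\,m_t[u-c]\,e^{-K(D_1+\kappa)}.$$

*(b) Let $u$ be a $C$-peak of $m_t$. With probability tending to 1, uniformly over $t$ and $u$,*
$$\Phi(u+x)\le u+K\,\frac{D_0-S+2\kappa}{\alpha},\qquad\Phi(u+c+x)\ge u+c-K\,\frac{D_1-S+2\kappa}{1-\alpha}.$$

*Proof.* (a) Restrict the integral defining $p_0$ to $|L-u|\le1/K$, and the one defining $p_1$ to $|L-(u-c)|\le1/K$. By local Lipschitz continuity, the integrands are at least a constant times $\prod_kf_0(x_k)$ and $\prod_kf_1(x_k+c)$. The law of large numbers compares these products with $g^K(x)$, on an event that does not involve $t$ or $u$.

(b) Let $G'$ be a compact interval containing $G$ and $G+c$, and let $\mathcal B=u+(G')^K$. We first show that, for large $K$,
$$\int_{\mathcal B}\pi\le m_t[u]\,e^{-K(S-\kappa/2)}.\tag{A.6}$$
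Split each $\nu_\omega$ into a near part, $|L-u|\le R$, and a far part. Subadditivity bounds $\int_{\mathcal B}\pi$ by four terms. By Lemma A.1 and the peak property, the near–near term is at most
$$\rho_K\,m_t([u-R,u+R])\le\rho_K(RK+1)e^{R\sqrt K}m_t[u]\le m_t[u]\,e^{-KS+o(K)}.$$

For the other three terms, put $w=u-L$ and $W_\omega(w)=\mu_\omega(G'+w)$. Then
$$e^{\alpha u}\int_{\mathcal B}p_0=\int e^{\alpha w}W_0(w)^K\,dm_t,\qquad e^{-(1-\alpha)u}\int_{\mathcal B}p_1=\int e^{-(1-\alpha)w}W_1(w)^K\,dm_t.$$
Both $W_\omega$ are at most 1, and $W_1(w)$ is within a constant factor of $e^wW_0(w)$. So $e^{\alpha w}W_0(w)$ and $e^{-(1-\alpha)w}W_1(w)$ are $O(e^{-2\theta|w|})$. By the peak property, both integrals are $O(Ke^{CK})\,m_t[u]$.

The far parts obey the same bound with an extra factor $\epsilon_R^{K-1}$, where $\epsilon_R=\sup_{|w|>R}\max_\omega W_\omega(w)$. By Hölder's inequality, in which the factors involving $e^u$ cancel, each of the three terms is at most $O(Ke^{CK})\,\epsilon_R^{2\theta(K-1)}m_t[u]$. Since $\epsilon_R\to0$, we can fix $R$ with $e^C\epsilon_R^{2\theta}<e^{-S}$. This proves (A.6).

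By (A.6) and Markov's inequality, with probability at least $1-2e^{-K\kappa/2}$, both $\pi(u+x)$ and $\pi(u+c+x)$ are at most $g^K(x)\,m_t[u]\,e^{-K(S-\kappa)}$. Divide by the bounds in (a), using $e^{\alpha\Phi}=\pi/p_0$ and $e^{-(1-\alpha)\Phi}=\pi/p_1$. ∎

**Lemma A.5.** *There is a constant $C_1>0$, depending only on the signal distribution, such that for large $K$ and every $0$-peak $u$ of $m_t$,*
$$m_{t+1}[z]\ge e^{-C_1K}m_t[u]\quad\text{whenever }|z-u|\le KS/3.$$

*Proof.* Choose a compact interval $G\subset\mathcal O$ with $-\ln\mu_\omega(G)\le S/4$ for both states. Let $g_\omega$ be $f_\omega$ conditioned on $G$. The profile $(g_\omega,0)$ has $D_\omega\le S/4$.

Let $Q:G\to G$ be the increasing map that carries $g_0$ to $g_1$. Since $g_1/g_0$ is increasing, $Q(x)\ge x$. Also, $Q'=g_0/(g_1\circ Q)$ is bounded away from zero. Draw $x^0$ from $g_0^K$, and set $x_k^1=Q(x_k^0)$ and $x^\tau=(1-\tau)x^0+\tau x^1$ for $\tau\in[0,1]$. For some constant $C_2\geq 1$, every $x^\tau$ has density at most $C_2^K$, and $p_0\ge C_2^{-K}e^{-\alpha u}m_t[u]$ on $u+G^K$.

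Apply Lemma A.4(b) to both profiles with $\kappa=S/8$. With probability at least $1/2$,
$$\Phi(u+x^0)\le u-KS/2\quad\text{and}\quad\Phi(u+x^1)\ge u+KS/2.$$
Lemmas A.2 and A.3(a), with $b'=bK|G|$, then give
$$\int_0^1\mathbb P\big[|\Phi(u+x^\tau)-z|\le1/K\big]\,d\tau\ge\frac1{bK^2|G|}.$$
So the set $\{y\in u+G^K:|\Phi(y)-z|\le1/K\}$ has volume at least $C_2^{-K}/(bK^2|G|)$. On this set, $\pi=e^{\alpha\Phi}p_0\ge e^{-KS}C_2^{-K}m_t[u]$. Now apply (A.3). ∎

**Lemma A.6.** *Fix $\kappa>0$, $C\ge0$, and a profile with $(1-\alpha)D_0+\alpha D_1\le S+\kappa$. The following holds for large $K$. Let $J=[z-w,z+w]$ with $w\ge2\kappa K/\theta$, and let $\eta>0$. Suppose that*
$$m_t[u']\ge\eta\quad\text{and}\quad m_t[u]\le\eta\,e^{CK+\theta|u-u'|}\qquad\text{for all }u'\in J,\ u\in\mathbb R.$$
*Then $m_{t+1}[z']\ge\eta\,e^{-K(S+3\kappa)}$ whenever $|z'-z-K\Delta|\le w-2\kappa K/\theta$.*

*Proof.* We find peaks by penalized maximization, as in Ekeland (1974). Given $u'\in J$, let $u^*$ maximize $m_t[u]e^{-\sqrt K|u-u'|}$. A maximizer exists because $m_t[\cdot]$ is bounded and upper semicontinuous. Then $m_t[u^*]\ge\eta e^{\sqrt K|u^*-u'|}$, so the assumed upper bound gives $|u^*-u'|=O(\sqrt K)$.

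The point $u^*$ is a $C$-peak. Maximality and the triangle inequality give $m_t[u]\le m_t[u^*]e^{\sqrt K|u-u^*|}$, while
$$m_t[u]\le\eta\,e^{\theta|u^*-u'|}e^{CK+\theta|u-u^*|}\le m_t[u^*]\,e^{CK+\theta|u-u^*|}.$$

Taking $u'=z\mp(w-\kappa K)$ gives $C$-peaks
$$u_-=z-w+\kappa K+O(\sqrt K),\qquad u_+=z+w-\kappa K+O(\sqrt K).$$
For large $K$ we have $u_-<u_++c$, and both $u$ and $u-c$ lie in $J$ for all $u\in[u_-,u_++c]$.

The assumption on the profile gives $D_0-S\le\alpha\Delta+\kappa$ and $D_1-S\le-(1-\alpha)\Delta+\kappa$. By Lemma A.4, on a set of $x$ with $g^K$-probability at least $1/2$,
$$\Phi(u_-+x)\le u_-+K\Delta+\frac{3\kappa K}{2\theta},\qquad\Phi(u_++c+x)\ge u_++c+K\Delta-\frac{3\kappa K}{2\theta},$$
and
$$\pi(u+x)\ge g^K(x)\,\eta\,e^{-K(S+2\kappa)}\quad\text{for all }u\in[u_-,u_++c].$$
Since $1+3/(2\theta)<2/\theta$, the two values of $\Phi$ lie below $z'-1/K$ and above $z'+1/K$, respectively. Lemma A.3(b) gives the result, because its polynomial factor exceeds $2e^{-K\kappa}$ for large $K$. ∎

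The interval drifts by $K\Delta$ in each generation. The next lemma lets us steer it.

**Lemma A.7.** *Let $C_0=(S+1)/\theta$. For every $\kappa>0$, there are two profiles with $(1-\alpha)D_0+\alpha D_1\le S+\kappa$ and $|\Delta|\le C_0$, one with $\Delta\ge-\kappa$ and the other with $\Delta\le\kappa$.*

*Proof.* Let $\alpha'=\alpha\pm\delta$ with $0<\delta\le\theta$. A profile with $g\propto f_0^{1-\alpha'}f_1(\cdot+c)^{\alpha'}$ on $G$ satisfies
$$(1-\alpha')D_0+\alpha'D_1=-\ln\int_Gf_0^{1-\alpha'}f_1(\cdot+c)^{\alpha'}.$$
Since $h(\alpha')\le S$, we can choose $c$ and $G$ to make this at most $S+\delta^2$. Then $0\le D_0,D_1\le C_0$.

Jensen's inequality gives $(1-\alpha)D_0+\alpha D_1\ge h(\alpha,c)\ge S$. Subtracting yields $\pm\Delta\ge-\delta$. Finally, $(1-\alpha)D_0+\alpha D_1\le S+\delta^2+\delta C_0$. Take $\delta$ small. ∎

*Completing the proof.* Fix $\epsilon\in(0,1)$. Choose an integer $n\ge(C_0+C_1)/\epsilon$, and then $\kappa\in(0,\epsilon]$ with $2n\kappa/\theta\le S/3$. Fix the two profiles from Lemma A.7, and let $K$ be large. Define
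$$M_t:=\max_ue^{-\theta|u|}m_t[u].$$
We claim that, for every $t$, some $j\in\{1,\dots,n+1\}$ satisfies
$$M_{t+j}\ge M_t\,e^{-jK(S+5\epsilon)}.\tag{A.7}$$

We may assume $M_{t+1},\dots,M_{t+n}\le M_t$, since otherwise (A.7) is immediate. Let $z_0$ attain $M_t$, and put $\eta=m_t[z_0]$. Then
$$m_{t+j}[u]\le\eta\,e^{\theta|u-z_0|}\quad\text{for all }u\text{ and }0\le j\le n.\tag{A.8}$$
In particular, $z_0$ is a $0$-peak of $m_t$. We construct $z_1,\dots,z_n$ such that, for $0\le j\le n$, we have $|z_j-z_0|\le K(C_0+j\kappa)$ and
$$m_{t+1+j}[u]\ge\eta\,e^{-C_1K-jK(S+3\kappa)}\quad\text{whenever }|u-z_j|\le K\Big(\frac S3-\frac{2j\kappa}\theta\Big).$$

Lemma A.5 gives the case $j=0$. Given $z_j$ with $j<n$, use the profile with $\Delta\ge-\kappa$ if $z_j\le z_0$, and the other profile otherwise. Set $z_{j+1}=z_j+K\Delta$. This preserves the bound on the distance from $z_0$. By (A.8), the hypotheses of Lemma A.6 hold for $m_{t+1+j}$ with $C=C_0+C_1+S+n(S+4)$, which does not depend on $K$ or $t$. That lemma completes the induction. Evaluating at $z_n$,
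$$M_{t+n+1}\ge M_t\,e^{-K(C_0+C_1)-nK(S+4\kappa)}\ge M_t\,e^{-nK(S+5\epsilon)},$$
which proves (A.7).

Since $M_1=1$, we obtain $M_{t+1}\ge e^{-tK(S+5\epsilon)}$ along an infinite sequence of $t$ with gaps at most $n+1$. By (A.2), also $m_{t+1}(\mathbb R)\le e^{-tK(S-\epsilon)}$. So along this sequence, a point $u$ attaining $M_{t+1}$ has $\theta|u|\le6\epsilon tK$. By (A.4), every agent in generations $1,\dots,t$ has
$$\mathrm{Loss}_i\ge\tfrac1{4e}\exp\big(-tK(S+5\epsilon+6\epsilon/\theta)\big).$$
The gaps are bounded, so $\overline{\mathrm{AE}}(K)\le(S+5\epsilon+6\epsilon/\theta)/I$ for all large $K$. Letting $\epsilon\to0$ proves Theorem 1. ∎

### A.4 Proofs of Propositions 3 and 4

Let $T:\mathbb R^K\to\mathbb R$ satisfy $T(u+y)=u+T(y)$, and let $\lambda=(\lambda_1,\dots,\lambda_K)$. Applying (A.1) to $T$ evaluated at generation $t$'s log-actions gives
$$\mathbb E_0e^{L_{t+1}/2}\le\Gamma(T)\,\mathbb E_0e^{L_t/2},\qquad\Gamma(T):=\big(\mathbb E_0e^{T(\lambda)/2}\;\mathbb E_1e^{-T(\lambda)/2}\big)^{1/2}.$$
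By (1), it follows that
$$K\cdot\underline{\mathrm{AE}}(K)\ge-\ln\Gamma(T)/I.\tag{A.9}$$

*Proof of Proposition 3.* The conditional densities of $z=s_i/\sigma$ are $1/\big(4\cosh^2\frac{z\mp\gamma}2\big)$. The log-signal increases from $-2\gamma$ to $2\gamma$ as a function of $z$, with derivative $\sinh\gamma/\big(\cosh\frac{z+\gamma}2\cosh\frac{z-\gamma}2\big)$. Changing variables,
$$f_0(x)=\frac{e^{-x/2}}{4\sinh\gamma},\qquad f_1(x)=\frac{e^{x/2}}{4\sinh\gamma}\qquad\text{on }(-2\gamma,2\gamma).$$
These densities are log-concave. Since $f_1(x)=f_0(-x)$, we have $h(\alpha,c)=h(1-\alpha,c)$. By concavity, both $S$ and $I$ are attained at $\alpha=1/2$. Now
$$e^{-h(1/2,c)}=\frac{e^{c/4}\,(4\gamma-|c|)^+}{4\sinh\gamma}$$
is maximized at $c=4(\gamma-1)^+$. This gives $I$ and $S$.

For the last claim, take $T(y)=\sum_ky_k-(K-1)(\max_ky_k+\min_ky_k)/2$. Then $\Gamma(T)=e^{-KI}\,\mathbb E\cosh\big((K-1)\gamma W\big)$, where $W$ is the midrange of $K$ independent uniform variables on $[-1,1]$. For $w\in[0,1]$ we have $\mathbb P[|W|>w]=(1-w)^K\le e^{-Kw}$. Comparison with an exponential variable bounds the expectation by $1/(1-\gamma^2)$. Apply (A.9). ∎

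*Proof of Proposition 4.* Denote the signals by $X_k$. Then $\lambda_k$ equals $\epsilon X_k$ plus a constant. Expanding the cumulant generating function of $\varphi$ gives $h(\alpha,0)=\frac12\alpha(1-\alpha)\epsilon^2+O(\epsilon^3)$ uniformly in $\alpha$. Hence $I\sim\epsilon^2/8$.

(a) Let $\mathcal D=(X_k-\bar X)_k$, and let $\xi$ be a bounded measurable function. Take $T(y)=\bar y+\epsilon\,\xi\big((y-\bar y)/\epsilon\big)$. Expanding the joint cumulant generating function of $\sum_kX_k$ and $\bar X+\xi(\mathcal D)$ gives
$$-\ln\Gamma(T)=\frac{\epsilon^2}8\Big(K-\mathrm{Var}\big[(K-1)\bar X-\xi(\mathcal D)\big]\Big)+o(\epsilon^2),$$
where moments are taken with $X_k$ i.i.d. from $\varphi$. Apply (A.9), and then let $\xi(\mathcal D)$ approach $(K-1)\mathbb E[\bar X\mid\mathcal D]$ in $L^2$. We obtain
$$\liminf_{\epsilon\to0}K\cdot\underline{\mathrm{AE}}(K)\ge\frac{2K-1}K+(K-1)^2\,\mathrm{Var}\big(\mathbb E[\bar X\mid\mathcal D]\big).$$
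Kagan, Linnik, and Rao (1965) show that if $K\ge3$ i.i.d. mean-zero variables satisfy $\mathbb E[\bar X\mid\mathcal D]=0$ almost surely, then they are Gaussian. So the last variance is positive.

(b) Fix $\alpha$ and write $c=\epsilon^2\beta$. Let $p$ be the density of $X_1$ in state 0, and $q$ the density of $X_1-\epsilon\beta$ in state 1. Finite Fisher information means that $\sqrt\varphi$ has a weak derivative in $L^2$. Hence, uniformly for bounded $\beta$,
$$(\sqrt q-\sqrt p)/\epsilon\ \to\ \tfrac12\sqrt\varphi\,\big(x+\beta\varphi'/\varphi\big)\quad\text{in }L^2.$$
The limit has squared norm $(1-2\beta+\mathcal J\beta^2)/4$. Next,
$$1-e^{-h(\alpha,c)}=\int k(q/p)\,(\sqrt q-\sqrt p)^2,\qquad k(z):=\frac{1-\alpha+\alpha z-z^\alpha}{(\sqrt z-1)^2}.$$
The function $k$ extends to a positive continuous function on $[0,\infty]$ with $k(1)=2\alpha(1-\alpha)$. Since $q/p\to1$ in $\varphi$-probability,
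$$\epsilon^{-2}h(\alpha,\epsilon^2\beta)\to\tfrac12\alpha(1-\alpha)(1-2\beta+\mathcal J\beta^2),$$
uniformly for bounded $\beta$.

Minimizing values of $\beta$ do stay bounded. At a minimizer, $h(\alpha,c)=O(\epsilon^2)$, so $\|\sqrt q-\sqrt p\|_2=O(\epsilon)$ and therefore $\|\sqrt\varphi(\cdot+\epsilon\beta)-\sqrt\varphi\|_2=O(\epsilon)$. This last norm is at least a positive constant times $\min\{1,|\epsilon\beta|\}$.

It follows that $\epsilon^{-2}h(\alpha)\to\frac12\alpha(1-\alpha)(1-1/\mathcal J)$ for each $\alpha$. These functions are nonnegative and concave, so their suprema converge to $(1-1/\mathcal J)/8$. ∎

### A.5 Proof of Proposition 5

Take $\alpha=(1-\beta)/2$. Let $\bar A_t$ be the largest value of $\mathbb E_0e^{\alpha L_j}$ among agents $j$ in generation $t$. Consider an agent in generation $t+1$, and let $T$ be the smallest log-action among $d$ of her neighbors in generation $t$. Then
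$$\mathbb E_1e^{-(1-\alpha)T}\le\sum_j\mathbb E_1e^{-(1-\alpha)\ell_j}\le d\,\bar A_t.$$

At least $n=\lceil d/2\rceil$ of these neighbors have $e^{\alpha L_j}\le\frac2d\sum_ke^{\alpha L_k}$. The signals of generation $t$ are conditionally independent of its social beliefs. Hence $\mathbb E_0e^{\alpha T}\le2\bar A_t\,\mathbb E_0\min_{j\le n}e^{\alpha\lambda_j}$.

The tail assumption gives $\mathbb P_0[e^{\alpha\lambda_j}\le z]\ge b_0z^{\beta/\alpha}$ for $z\in(0,1]$. Together with $\mathbb E_0e^{\alpha\lambda_j}\le1$, this implies
$$\mathbb E_0\min_{j\le n}e^{\alpha\lambda_j}\le\int_0^1e^{-nb_0z^{\beta/\alpha}}dz+(1-b_0)^{n-1}=O(d^{-\alpha/\beta}).$$
By (A.1), for a constant $C'$ depending only on the signal distribution,
$$\bar A_{t+1}\le C'\,d^{\,\alpha-\alpha(1-\alpha)/\beta}\,\bar A_t=C'\,d^{-(1-\beta)^2/(4\beta)}\,\bar A_t.$$
Iterating and applying (1) proves the result. ∎
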